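\documentclass[pre,onecolumn]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{White Noise as an Ideal Soliton Gas:\\
Poisson Law of the Zakharov-Shabat Scattering Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the joint distribution of the eigenvalues $z=\xi+i\eta$ and norming constants $b$ of the non-Hermitian Zakharov-Shabat problem for a Gaussian white-noise pulse of strength $D$, in the limit of long duration $T$ and away from the real axis. For circular complex noise the pairs $(z,b)$ converge, without rescaling, to a Poisson process of intensity $[\pi D\sinh(2\eta/D)]^{-2}\,d^2z\,d^2b/|b|^2$. For real noise the solitons (on the imaginary axis) and the breathers (away from both axes) converge to independent Poisson processes. We express their intensities, the Lyapunov exponent $\kappa$ and the density of states in Bessel functions. In both cases the average distribution of $T^{-1}\ln|b|$ at given $z$ becomes uniform on $[-\kappa,\kappa]$, which corrects the Gaussian and Cauchy laws proposed earlier. The proofs rest on an exact identity on the infinite line, which describes the simple bound states decaying at the Lyapunov rate as solitons added to white noise by Darboux transformations.
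\end{abstract}

\maketitle

\section{Introduction}

A light pulse in a fiber with anomalous dispersion obeys the attractive nonlinear Schr\"odinger equation (NLSE) $i\partial_xu+\partial_t^2u+2|u|^2u=0$. The inverse scattering transform resolves the pulse into solitons and radiation by means of the Zakharov-Shabat (ZS) system \cite{ZS},
\begin{equation}\label{zs}
\partial_t\psi=(-iz\sigma_3+Q)\psi,\qquad
\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
Q=\begin{pmatrix}0&-u^*\\u&0\end{pmatrix}.
\end{equation}
Let $M(t,s;z)$ be the transfer matrix from $s$ to $t$, and let $e_1,e_2$ be the standard basis. For a pulse supported on $[-L,L]$, of duration $T=2L$, the discrete scattering data are the pairs $(z_j,b_j)$ with $\im z_j>0$ and
\begin{equation}\label{data}
M(L,-L;z_j)\,e_1=b_j\,e_2 .
\end{equation}
The eigenvalue fixes the amplitude and velocity of a soliton, and the norming constant its position and phase. Gaussian signals are the optimal inputs of the linear channel. A basic question about transmission with dense solitons is therefore what the data (\ref{data}) of a Gaussian signal look like.

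Kazakopoulos and Moustakas \cite{KM} raised this question for white noise. (Their $\psi_2$ and $b_z$ are $i$ times ours.) For circular complex noise they found the Lyapunov exponent and the density of states (DOS). For real noise they solved the relevant Fokker-Planck equation only on the imaginary axis and asymptotically far from it. For $\ln|b|$ they proposed a Gaussian law with variance of order $T\ln T$ in the complex case, and a Cauchy law in the real case. In a sequel \cite{KM2} they identified the correlations among the $\ln b_j$ as the missing ingredient of their capacity estimate.

In this paper we find the full limiting law of the pairs $(z_j,b_j)$ for both kinds of noise. We take $u=dW/dt$, with $W=W_1+iW_2$ (complex noise, $\beta=2$) or $W=W_1$ (real noise, $\beta=1$). The $W_a$ are independent Brownian motions of variance $D/\beta$ per unit time, and (\ref{zs}) is read in the Stratonovich sense. Write $z=\xi+i\eta$. For real $u$ the data are symmetric under $(z,b)\mapsto(-z^*,b^*)$, so there are three types of eigenvalue:
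\begin{equation}\label{types}
\begin{array}{llll}
\text{(C) complex noise:}&\eta>0,&\K=\C,& Z(z)=\pi D\sinh(2\eta/D),\\[3pt]
\text{(B) real noise, breathers:}\quad&\xi>0,\ \eta>0,\quad&\K=\C,\quad& Z(z)=\pi^2|z|\,\im(Y_0J_0^*),\\[3pt]
\text{(S) real noise, solitons:}&\xi=0,\ \eta>0,&\K=\R,& Z(z)=\pi\sqrt{2\eta}\,I_0(\eta/D).
\end{array}
\end{equation}
The Bessel functions $J_k,Y_k$ are evaluated at $z/D$, and $b$ lies in $\K^\times=\K\setminus\{0\}$. For the three types, in the same order, put
\begin{equation}\label{kappa}
\kappa(z)=\eta\coth\frac{2\eta}{D}-\frac D2,\qquad
\kappa(z)=-\frac{\im(zY_1J_0^*+z^*Y_0J_1^*)}{2\im(Y_0J_0^*)},\qquad
\kappa(z)=\eta\,\frac{I_1(\eta/D)}{I_0(\eta/D)} .
\end{equation}
Let $\Sigma$ be the set (C) for complex noise and the disjoint union of (B) and (S) for real noise. Thus compact subsets of $\Sigma$ stay away from the real axis, and their breather part stays away from the imaginary axis. We put $d=\dim_\R\K$, write $dz$ for $d$-dimensional Lebesgue measure on each component of $\Sigma$, and write $m(db)=d^db/|b|^d$ for Haar measure on $\K^\times$.

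\begin{theorem}\label{thm:poisson}
Let $\Theta$ be a polynomial, real on the imaginary axis if the noise is real. As $T\to\infty$, the point process
\[
\Xi_T=\sum_{z_j\in\Sigma}\delta_{(z_j,\;b_je^{-T\Theta(z_j)})}
\]
converges in law, in the vague topology, to the Poisson process with intensity
\begin{equation}\label{nu}
\nu_\Theta(dz,db)=\mathbf 1\{|\re\Theta(z)|<\kappa(z)\}\,\frac{dz\;m(db)}{Z(z)^2}.
\end{equation}
Its mean measure converges vaguely to $\nu_\Theta$.
\end{theorem}

The basic case is $\Theta=0$, where the indicator equals one and the data are not rescaled at all. Delaying a pulse, or propagating it along the fiber, multiplies $b_j$ by the exponential of a linear or quadratic function of $z_j$. The polynomial $\Theta$ thus describes the data seen at delays and distances of order $T$.

\begin{theorem}\label{thm:dos}
For each $z\in\Sigma$ the Lyapunov exponent $\lim_{t\to\infty}t^{-1}\ln\|M(t,0;z)\|$ is almost surely equal to $\kappa(z)>0$. For every continuous $F$ with compact support in $z$,
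\begin{equation}\label{macro}
\frac1T\,\E\sum_{z_j\in\Sigma}F\Big(z_j,\frac{\ln|b_j|}{T},\frac{b_j}{|b_j|}\Big)\longrightarrow
\int\frac{dz}{Z(z)^2}\int_{-\kappa(z)}^{\kappa(z)}ds\int d\omega\,F(z,s,\omega),
\end{equation}
where $d\omega$ is arc length on the unit circle if $\K=\C$ and counting measure on $\{\pm1\}$ if $\K=\R$. In particular the DOS is $\rho=4\pi\kappa/Z^2$ for types (C) and (B). For real noise the imaginary axis carries in addition the line density $2I_1(\eta/D)/[\pi^2I_0(\eta/D)^3]$.
\end{theorem}

The exponents of types (C) and (S) and the DOS of type (C) are those of \cite{KM}. The law of $\ln|b|$ is different from the ones proposed there: it is uniform on $[-\kappa T,\kappa T]$. The calculation in \cite{KM} follows $\ln b$ at a fixed $z$, and so omits the conditioning on $z$ being an eigenvalue.

Both theorems come from an exact identity on the infinite line, Theorem~\ref{thm:mecke} below. It has the form of Mecke's characterization of the Poisson process \cite{Mecke}, with the addition of a point replaced by the addition of a soliton. This is the sense in which white noise is an ideal soliton gas, however strongly its solitons overlap.

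Other work on random inputs has treated the radiation spectrum and the creation of the first soliton \cite{DP,Der}. Soliton gas theory usually starts from prescribed spectral data \cite{ET,GGMN}. The thermodynamics of the attractive NLSE has been obtained from a semiclassical limit \cite{KCB}, and Brollo \cite{Brollo} has recently singled out the phase-space weight of wide solitons as the main obstacle to a classical derivation. For white noise this weight is given by (\ref{nu}). I know of no earlier determination of the joint law of $(z_j,b_j)$ for a random pulse.

Several of the tools have Hermitian or discrete precedents. Poisson statistics of localized levels go back to \cite{Mol,Min}. Describing an eigenfunction by matching a forward and a backward diffusion goes back to \cite{GMP}; see \cite{DL} for Dirac operators. Bessel functions also solve the Hermitian real-noise problem \cite{OE}. The Hermitian ZS operator with white noise on a circle is studied in \cite{circle}, and Darboux deformations of white noise with a marked eigenvalue are used for the Korteweg-de Vries equation in \cite{mixing}. Proposition~\ref{prop:burke} is an analogue of the Brownian Burke theorems of \cite{OY}, and independent soliton components occur in the box-ball system \cite{FNRW}. We count zeros by the Kac-Rice method \cite{AW}.

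\section{Darboux Transformations}\label{sec:darboux}

\subsection{Potentials and solutions}

We need a notion of potential that makes sense for each sample of the noise. A \emph{potential} is a continuous path $g:\R\to SU(2)$ with $g(0)=1$. It is \emph{real} if its values lie in $SO(2)$. Potentials carry the topology of locally uniform convergence. A \emph{solution at $\lambda\in\C$} is a function $\psi=gy$, where $\partial_ty=-i\lambda g^{-1}\sigma_3g\,y$. If $g$ is the fundamental matrix of (\ref{zs}) at $z=0$, these are the solutions of (\ref{zs}), both for smooth $u$ and for white noise. The transfer matrix is entire in $\lambda$ and continuous in $g$.

Put $\psi\wedge\varphi=\psi_1\varphi_2-\psi_2\varphi_1$, $\langle\psi,\varphi\rangle=\psi_1^*\varphi_1+\psi_2^*\varphi_2$ and $\psi^\perp=(-\psi_2^*,\psi_1^*)$. If $\psi,\varphi$ are solutions at $z$ and $\tilde\psi$ is a solution at $\tilde z$, then
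\begin{equation}\label{wr}
\partial_t\langle\psi,\varphi\rangle=2\eta\langle\psi,\sigma_3\varphi\rangle,\qquad
\partial_t(\psi\wedge\tilde\psi)=i(\tilde z-z)(\psi_1\tilde\psi_2+\psi_2\tilde\psi_1).
\end{equation}
Hence $\|M(t,s;z)\|\le e^{\eta|t-s|}$, and an analytic family of solutions satisfies
\begin{equation}\label{wr2}
\partial_t(\psi\wedge\partial_z\psi)=2i\psi_1\psi_2 .
\end{equation}
Define
\[
\cN_{[s,t]}(\psi)=2\int_s^t\psi_1\psi_2,\qquad \cJ_L=\frac{|\cN_{[-L,L]}(\psi)|}{|\psi(0)|^2},
\]
and write $\cN,\cJ$ when the interval is the whole line. Given boundary vectors $x_\pm$, let $\Phi=M(\cdot,-L;\lambda)x_-$ and $\Psi=M(\cdot,L;\lambda)x_+$. The eigenvalues for these boundary conditions are the zeros of $a(\lambda)=\Phi\wedge\Psi$. At a zero, (\ref{wr2}) gives
\begin{equation}\label{aprime}
|a'(z)|=\cJ_L\,|\Phi(0)|\,|\Psi(0)|,
\end{equation}
with $\cJ_L$ evaluated on the eigenfunction.

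We write $n=[\chi]$ for the direction of a vector $\chi$, a point of the projective line $\mathbb P$ over $\K$. In the coordinate $f=\chi_1/\chi_2$ we use the invariant measure $dn=d^df/(1+|f|^2)^d$, of total mass $\pi$. For type (S) only real directions are considered.

\subsection{The transformation}

Let $\chi\ne0$ be a solution at $z$ and let $\Pi_\chi(t)$ be the orthogonal projection on $\chi(t)$. The elementary Darboux matrix is
\[
B_{z,\chi}(\lambda)=\lambda-z^*-2i\eta\,\Pi_\chi,\qquad \det B_{z,\chi}(\lambda)=(\lambda-z)(\lambda-z^*).
\]
We use two classical facts \cite{MS,TU}.

(D1) The matrix $B_{z,\chi}(\lambda)$ maps solutions at $\lambda$ to solutions at $\lambda$ of a new potential. For smooth $u$ the new potential is $u-4\eta\chi_1^*\chi_2/|\chi|^2$.

(D2) Apply such transformations in succession at distinct points $z_1,\dots,z_k$ of the upper half plane, carrying the solutions $\chi_j$ along. The product of the matrices is the unique monic polynomial of degree $k$ that annihilates $\chi_j$ at $z_j$ and $\chi_j^\perp$ at $z_j^*$ for all $j$. In particular it does not depend on the order.

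These facts hold for every smooth $su(2)$-valued $Q$, and hence by continuity for every potential.

For types (C) and (S) let $G=B_{z,\chi}$. For type (B), $\chi^*$ is a solution at $-z^*$, and we let $G=B_{-z^*,\chi'}B_{z,\chi}$ with $\chi'=B_{z,\chi}(-z^*)\chi^*$. The new potential is
\[
g^\chi(t)=G(t;0)\,g(t)\,G(0;0)^{-1}.
\]
For types (B) and (S), (D2) gives $G(-\lambda^*)^*=\pm G(\lambda)$ entrywise, so $g^\chi$ is real.

The matrix $G(\lambda)$ is a smooth function of $[\chi]\in\mathbb P$. It is invertible at every $z'\in\Sigma$ other than $z$. At $\lambda=z$ it has rank one and kernel $[\chi]$, and we call its range $\iota[\chi]$. By (D2), the adjugate of $G$ is the Darboux matrix of $\iota[\chi]$. It follows that
\begin{equation}\label{invol}
(g,[\chi(0)])\longmapsto(g^\chi,\iota[\chi(0)])\quad\text{is an involution.}
\end{equation}
Let $q=\partial_\lambda\det G(z)$ and define a weight on $\mathbb P$ by
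\[
\varpi=\big(\|G(z)\|^2/|q|\big)^{d/2}.
\]

For types (C) and (S) we have $\iota[\chi]=[\chi^\perp]$ and $\|G(z)\|=|q|=2\eta$. For type (B), take $|\chi|=1$ and put
\[
v_1+iv_2=2\chi_1\chi_2^*,\qquad v_3=|\chi_1|^2-|\chi_2|^2,\qquad \Delta=\xi^2+\eta^2v_2^2 .
\]
Since $\langle\chi^\perp,\chi^*\rangle=iv_2$, we find
\begin{equation}\label{typeB}
\chi'=-2(\xi\chi^*+\eta v_2\chi^\perp),\qquad |\chi'|^2=4\Delta,\qquad
G(z)\chi^\perp=\frac{4i\xi\eta z}{\Delta}\,(\xi\chi^\perp-\eta v_2\chi^*).
\end{equation}
The last bracket is $\sqrt\Delta$ times a real rotation of $\chi^*$, through an angle that depends only on $v_2$. Real rotations preserve $v_2$. Also $|q|=8\xi\eta|z|$. So in all three cases $\iota$ preserves both $dn$ and $\varpi$, and
\begin{equation}\label{varpi}
\varpi=2\eta\ \ \text{(C)},\qquad \varpi=2\xi\eta|z|/\Delta\ \ \text{(B)},\qquad \varpi=\sqrt{2\eta}\ \ \text{(S)}.
\end{equation}

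\subsection{A Jacobian}

Write $\dot G=\partial_\lambda G$. If $\varphi$ is a solution of $g$ at $\lambda$ and $\psi=G(\lambda)\varphi$, then (\ref{wr2}), applied to both potentials, gives
\begin{equation}\label{exact}
\partial_t(\psi\wedge\dot G\varphi)=2i\big(\psi_1\psi_2-\det G(\lambda)\,\varphi_1\varphi_2\big).
\end{equation}
Now let $\varphi_\pm$ be solutions at $z$ with $|\varphi_-\wedge\varphi_+|=1$. For $c\in\K^\times$ take
\begin{equation}\label{chi}
\chi=\varphi_--c\,\varphi_+,\qquad \psi=G(z)\varphi_-=c\,G(z)\varphi_+,\qquad\text{so that}\quad |\psi|=\|G(z)\|\,\frac{|c|}{|\chi|}.
\end{equation}
Differentiating $G\varphi_-\wedge G\varphi_+=\det G\;\varphi_-\wedge\varphi_+$ in $\lambda$, with the vectors held fixed, gives $\psi\wedge\dot G\varphi_--c\,\psi\wedge\dot G\varphi_+=-cq\,\varphi_-\wedge\varphi_+$. Together with (\ref{exact}) this yields
\begin{equation}\label{norm}
i\cN_{[s,t]}(\psi)=-cq\,\varphi_-\wedge\varphi_++c\,(\psi\wedge\dot G\varphi_+)(t)-(\psi\wedge\dot G\varphi_-)(s).
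\end{equation}
The direction $n=[\psi(0)]=\iota[\chi(0)]$ satisfies $dn=d^dc/|\chi(0)|^{2d}$. Using (\ref{chi}) we obtain
\begin{equation}\label{jac}
\varpi(n)^2\left(\frac{|cq|}{|\psi(0)|^2}\right)^d dn=m(dc).
\end{equation}
When the boundary terms in (\ref{norm}) vanish, the bracket is $\cJ$. Thus the factor $\cJ^d$ that appears when we count eigenvalues converts directions into Haar measure.

\section{Lyapunov Exponent}\label{sec:lyap}

\subsection{Invariance of white noise}

Fix $z\in\Sigma$. The direction $n=[\chi]$ of a solution is a diffusion on $\mathbb P$,
\[
dn(t)=V\,dt+\sum_{a=1}^\beta X_a\circ dW_a .
\]
Let $\tau=|\chi|^2$ for types (C) and (S), and $\tau=|\chi|^2|\chi'|^2=4\Delta|\chi|^4$ for type (B). The noise does not enter $P=\partial_t\ln\tau$, which is a function of $n$. Indeed $\partial_t\ln|\chi|^2=2\eta v_3$, and for real $u$ we have $\partial_tv_2=-2\xi v_1-2\eta v_2v_3$. Therefore
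\begin{equation}\label{P}
P=2\eta v_3\ \ \text{(C, S)},\qquad P=\frac{4\xi\eta\,(\xi v_3-\eta v_1v_2)}{\Delta}\ \ \text{(B)}.
\end{equation}
By (D1) and the Stratonovich chain rule, $g^\chi$ is driven by $\widetilde W=W+\int h(n)\,dt$, where $h$ is smooth and has $\beta$ real components $h_a$. With $\mu=\varpi\,dn$ we claim that
\begin{equation}\label{ids}
X_aP=2h_a,\qquad VP=|h|^2,\qquad X_a^2P=-4P,\qquad \operatorname{div}_\mu X_a=0,\qquad \operatorname{div}_\mu V=-\beta P .
\end{equation}

To see this, take $u$ smooth. For an elementary transformation $h=-4\eta\chi_1^*\chi_2/|\chi|^2$, and (\ref{zs}) gives
\[
\partial_t^2\ln|\chi|^2=4\eta^2(1-v_3^2)+2\re(u^*h)=|u+h|^2-|u|^2 .
\]
For type (B) we add two such identities. In all cases $\partial_tP=|u+h|^2-|u|^2$, and since $u$ is arbitrary the first two claims follow. Each $X_a$ rotates $(v_1,v_2,v_3)$ at angular speed $2$ about a horizontal axis, which for real noise is the $v_2$ axis. This gives the third and fourth claims. Finally, the flow on $\mathbb P$ has Jacobian $(|\chi(s)|/|\chi(t)|)^{2d}$ with respect to $dn$. By (\ref{varpi}) its Jacobian with respect to $\mu$ is $(\tau(s)/\tau(t))^\beta$, which is the fifth claim.

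Define probability densities with respect to $dn$ by
\begin{equation}\label{ppm}
p_\mp=\frac{\varpi}{Z}\,e^{\pm\beta P/2D},\qquad Z=\int e^{\beta P/2D}\,d\mu,\qquad\text{so that}\quad p_-p_+=\frac{\varpi^2}{Z^2}.
\end{equation}
One constant normalizes both, because a half turn along $X_1$ preserves $\mu$ and reverses $P$. We check below that it is the $Z$ of (\ref{types}).

\begin{proposition}\label{prop:burke}
Let $s<t$, and let $n(s)$ have density $p_-$ and be independent of the noise on $[s,t]$. Then the increments of $\widetilde W$ on $[s,t]$ have the same law as those of $W$. The direction $n(t)$ is independent of them and has density $p_-$. The same holds backward in time with $p_+$.
\end{proposition}

\begin{proof}
In terms of $\widetilde W$ the diffusion has drift $\widetilde V=V-\sum_ah_aX_a$. By (\ref{ids}), $\widetilde VP=-|h|^2$ and $\operatorname{div}_\mu\widetilde V=\beta P$. By Girsanov's theorem, the law of $(\widetilde W,n(s))$ has the density
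\[
\frac1Z\exp\frac{\beta}{2D}\Big(P(n(s))+2\int_s^th\cdot d\widetilde W-\int_s^t|h|^2\Big)
\]
with respect to the product of Wiener measure and $\mu$. It\^o's formula gives $dP=2h\cdot d\widetilde W-|h|^2dt-2DP\,dt$. The density therefore equals
\[
\frac1Z\,e^{\beta P(n(t))/2D}\,\exp\int_s^t\beta P .
\]
The last factor is the $\mu$-Jacobian of the diffeomorphism $n(s)\mapsto n(t)$ at fixed $\widetilde W$. Changing variables proves the assertion. Time reversal changes the signs of $V$, $X_a$ and $P$, and preserves (\ref{ids}).
\end{proof}

Let $\kappa$ now denote the Lyapunov exponent. A solution whose initial direction is independent of the noise and has a density grows at the rate $\kappa$. Since $p_-$ is stationary, $t^{-1}\ln\tau$ tends to $\int Pp_-\,dn=(2/\beta)\,\partial\ln Z/\partial(1/D)$. This is positive, because $P$ is symmetrically distributed under $\mu$. Hence
\begin{equation}\label{kZ}
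\kappa=\frac12\frac{\partial\ln Z}{\partial(1/D)}\ \ \text{(C, B)},\qquad \kappa=\frac{\partial\ln Z}{\partial(1/D)}\ \ \text{(S)},\qquad \kappa>0 .
\end{equation}
By Oseledets' theorem \cite{Arnold}, for fixed $z$ there are almost surely \emph{Weyl solutions} $\varphi_\pm$, unique up to scalars, with
\begin{equation}\label{weyl}
\ln|\varphi_\pm(t)|=\mp\kappa t+o(|t|),\qquad |t|\to\infty .
\end{equation}
The direction $[\varphi_-(t)]$ depends only on the noise before $t$. A stationary diffusion started independently at time $s$ approaches it in probability as $s\to-\infty$. The same applies to $\varphi_+$ in reverse. Thus $[\varphi_\mp(t)]$ are independent, with densities $p_\mp$. Proposition~\ref{prop:burke} then shows that
\begin{equation}\label{inv}
g^{\varphi_-}\ \text{ and }\ g^{\varphi_+}\ \text{ are each white noise on the line.}
\end{equation}

\subsection{Circular complex Gaussian potential}

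Under $dn$ the coordinate $v_3$ is uniform on $[-1,1]$. So
\[
Z=2\eta\,\frac\pi2\int_{-1}^1e^{2\eta v_3/D}\,dv_3=\pi D\sinh(2\eta/D),
\]
and (\ref{kZ}) gives the first formula in (\ref{kappa}).

\subsection{Real Gaussian potential}

For type (S), $v_3$ is the cosine of a uniform angle, so $Z=\pi\sqrt{2\eta}\,I_0(\eta/D)$.

For type (B), the density $p_-$ is the exact stationary solution of the real-noise Fokker-Planck equation. To normalize it, write $z=re^{i\theta}$, integrate over rotations about the $v_2$ axis, and substitute $\eta v_2=\xi\tan\alpha$:
\begin{equation}\label{ZB}
Z=\pi\xi\eta r\int_{-1}^1I_0\Big(\frac{2\xi\eta}{D}\sqrt{\frac{1-v_2^2}{\Delta}}\Big)\frac{dv_2}{\Delta}
=2\pi r\int_0^\theta I_0\Big(\frac{2r}{D}\sqrt{\sin^2\theta-\sin^2\alpha}\Big)\,d\alpha .
\end{equation}
We claim that the last integral equals $U=\frac\pi2\im(Y_0J_0^*)$. By scaling we may take $D=1$. Bessel's equation gives $[(z\partial_z)^2-(z^*\partial_{z^*})^2]U=-(z^2-z^{*2})U$, that is,
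\[
r\partial_r\partial_\theta U=2r^2\sin2\theta\;U .
\]
The series for $J_0$ and $Y_0$ show that $U=\sum_jr^{2j}U_j(\theta)$, with $U_0=\theta$ and $U_j(0)=0$. Thus $(j+1)U_{j+1}'=\sin2\theta\,U_j$, and
\[
U_j=\frac1{(j!)^2}\int_0^\theta(\sin^2\theta-\sin^2\alpha)^j\,d\alpha .
\]
Summing over $j$ proves the claim. This establishes the values of $Z$ in (\ref{types}), and with (\ref{kZ}) the first assertion of Theorem~\ref{thm:dos}.

\section{Bound States on the Infinite Line}\label{sec:line}

\subsection{The insertion formula}

We call $z\in\Sigma$ a \emph{bound state} of $g$, and write $z\in\cE(g)$, if there is a solution at $z$ with
\begin{equation}\label{bound}
\ln|\psi(t)|=-\kappa(z)|t|+o(|t|)\quad(|t|\to\infty),\qquad \cN(\psi)\ne0 .
\end{equation}
The second condition says that the eigenvalue is simple.

Suppose instead that $g$ has Weyl solutions (\ref{weyl}) at $z$. We \emph{add a soliton} (for type (B), a breather) by putting $\mathcal D_{z,c}\,g=g^\chi$, with $\chi=\varphi_--c\varphi_+$. By (\ref{chi}) and (\ref{norm}), $z$ is a bound state of the new potential, with $|\cN(\psi)|=|cq|$. At any other $z'\in\Sigma$, the matrix $G(z')$ is bounded and has a bounded inverse. By (\ref{exact}) it multiplies $\cN$ by $\det G(z')$. Hence
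\begin{equation}\label{add}
\cE(\mathcal D_{z,c}\,g)=\cE(g)\sqcup\{z\}.
\end{equation}

\begin{theorem}\label{thm:mecke}
Let $g$ be complex or real white noise on the line. For every $k\ge1$ and every Borel function $F\ge0$,
\begin{equation}\label{mecke}
\E\sum_{\substack{z_1,\dots,z_k\in\cE(g)\\ \text{distinct}}}F(z_1,\dots,z_k;g)
=\int\prod_{j=1}^k\frac{dz_j}{Z(z_j)^2}\;\E\int\prod_{j=1}^km(dc_j)\;
F(z_1,\dots,z_k;\mathcal D_{z_1,c_1}\cdots\mathcal D_{z_k,c_k}\,g).
\end{equation}
\end{theorem}

Since $m$ is Haar measure, the normalization of the Weyl solutions does not matter. By (\ref{add}) and induction it is enough to treat $k=1$. The Weyl directions are defined only for almost every $z$, so we cannot simply apply a Kac-Rice formula to them. We prove two inequalities instead.

\subsection{Two lemmas}

The distance between the directions of unit vectors $\chi,\tilde\chi$ is $|\chi\wedge\tilde\chi|$. Let $\delta_\epsilon(n,n')$ be the indicator that the distance is at most $\epsilon$, normalized to have integral one in $n'$.

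\begin{lemma}\label{lem:diag}
Let $(n_-,\omega_-)$ and $(n_+,\omega_+)$ be independent, with $\omega_\pm$ in Polish spaces and with $n_\pm\in\mathbb P$ having bounded densities. Write their laws as $dn\,K_\pm(n,d\omega)$. For bounded continuous $F$,
\[
\lim_{\epsilon\to0}\E\big[\delta_\epsilon(n_-,n_+)F(\omega_-,\omega_+)\big]=\int dn\iint F\;K_-(n,d\omega_-)K_+(n,d\omega_+).
\]
The expectations are bounded by $\sup|F|$ times the bound on either density.
\end{lemma}

\begin{proof}
For a product $F_-(\omega_-)F_+(\omega_+)$ this is the convergence of an approximate identity in $L^2(\mathbb P)$. Such products determine weak convergence on a product of Polish spaces.
\end{proof}

We use the lemma as follows. Let $n_\pm=[\varphi_\pm(0)]$, and let $\omega_\pm$ be any measurable functions of the two halves of the noise. For white noise $g$ and $n\in\mathbb P$, write $g_n=g^\chi$, where $[\chi(0)]=\iota n$. By Proposition~\ref{prop:burke} and (\ref{invol}), the left half of the noise conditioned on $n_-=n$ is distributed as the left half of $g_n$. The same is true on the right. By (\ref{ppm}), therefore,
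\begin{equation}\label{diag}
\lim_{\epsilon\to0}\E\big[\delta_\epsilon(n_-,n_+)F\big]=\frac1{Z^2}\int dn\,\varpi(n)^2\;\E F(g_n).
\end{equation}

The second lemma is deterministic. It says that a bound state survives when the line is cut far from its center. The proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:cut}
Fix $z\in\Sigma$, $\kappa>0$ and $0<\delta<1/2$. Along a sequence $L\to\infty$, let there be given a potential, a solution $\psi$ at $z$, a time $|t_0|\le(1-2\delta)L$, and unit vectors $x_\pm,\zeta_\pm$. All of these may depend on $L$. For type (S), the potential and $x_\pm$ are real. Suppose that
\begin{enumerate}
\item[(i)] $\ln|\psi(t)|=-\kappa|t-t_0|+o(L)$ uniformly on $[-L,L]$, and $|\cN_{[-L,L]}(\psi)|\ge e^{-o(L)}$;
\item[(ii)] $|M(\pm(1-\delta)L,\pm L;z)\,\zeta_\pm|\le1$ and $|x_\pm\wedge\zeta_\pm|\ge e^{-o(L)}$.
\end{enumerate}
Put $\alpha_\pm=(x_\pm\wedge\zeta_\pm)/(\psi(\pm L)\wedge\zeta_\pm)$. For large $L$ the problem $M(L,-L;z_L)x_-=b_Lx_+$ has a unique eigenvalue $z_L$ nearest to $z$. It has the same type as $z$, and
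\[
|z_L-z|+\Big|b_L\frac{\alpha_+}{\alpha_-}-1\Big|+\sup_{|t|\le L}\Big|\frac{M(t,-L;z_L)x_-}{\alpha_-}-\psi(t)\Big|\le e^{-\kappa\delta L/2}.
\]
\end{lemma}

\subsection{Proof of the insertion formula}

Regard the left and right sides of (\ref{mecke}), for $k=1$, as measures $\mathcal C$ and $\mathcal C'$ on triples $(z,g,\cJ)$. By (\ref{jac}),
\begin{equation}\label{Cprime}
\mathcal C'(F)=\int\frac{dz}{Z^2}\int dn\,\varpi(n)^2\;\E\big[\cJ^dF(z,g_n,\cJ)\big].
\end{equation}
We take $F\ge0$ bounded and continuous, with compact support in $(z,\cJ)\in\Sigma\times(0,\infty)$.

We also need $\cJ$ at points that are not eigenvalues. Given solutions $\psi_\pm$ on the two half lines with $|\psi_\pm(0)|=1$, glue $\langle\psi_-(0),\psi_+(0)\rangle\,\psi_-$ to $\psi_+$. The glued function $\psi$ has a jump of length $\varrho=|\psi_-(0)\wedge\psi_+(0)|$. We put $\cJ=|\cN(\psi)|$ and $\cJ_L=|\cN_{[-L,L]}(\psi)|$. These are continuous functions of the vectors $\psi_\pm(0)$ and the two half-line integrals, all of which we include in $\omega_\pm$.

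\emph{The inequality $\mathcal C\ge\mathcal C'$.} Fix $K>0$. Let $\mathcal A$ be the set of $z$ in the support of $F$ for which there are such solutions with $|\psi_\pm(t)|\le Ke^{-|t|/K}$. This set is compact. By (\ref{wr}), integrated over a half line, the directions $[\psi_\pm(0)]$ are unique and Lipschitz on $\mathcal A$. It follows that $\psi_\pm$, as elements of $L^2$ modulo phase, have a modulus of continuity on $\mathcal A$ that does not depend on $g$. Now integrate (\ref{wr}) over both half lines, for the glued functions at $z,z'\in\mathcal A$. The jump of their Wronskian is at most $\varrho(z)+\varrho(z')$, so
\begin{equation}\label{sep}
\varrho(z)+\varrho(z')\ge\big(\cJ(z)-o(1)\big)\,|z-z'|\qquad\text{as }|z-z'|\to0,
\end{equation}
uniformly in $g$. In particular $\cE(g)$ is countable.

Consider $S_\epsilon=\int_{\mathcal A}\delta_\epsilon\,\cJ^dF\,dz$. In a cell of small fixed size, (\ref{sep}) shows that the support of the integrand has diameter $O(\epsilon)$. So $S_\epsilon$ is bounded by a constant independent of $g$ and $\epsilon$. As $\epsilon\to0$ the support shrinks to finitely many zeros of $\varrho$. Near such a zero $z$, it lies in a ball of radius $\epsilon/(\cJ(z)-o(1))$. Hence
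\[
\limsup_{\epsilon\to0}S_\epsilon\le\sum_{z\in\mathcal A,\ \varrho(z)=0}F .
\]
For fixed $z$, the indicator of $z\in\mathcal A$ is a product of a left and a right indicator, and we include these in $\omega_\pm$. The reverse Fatou lemma and (\ref{diag}) give
\[
\E\sum_{z\in\mathcal A,\ \varrho(z)=0}F\ \ge\ \mathcal C'(F\mathbf 1_{z\in\mathcal A}).
\]
This inequality between finite measures extends to Borel $F$. Insert the indicator of $z\in\cE(g)$, which equals one $\mathcal C'$-almost everywhere, and let $K\to\infty$. This gives $\mathcal C\ge\mathcal C'$.

\emph{The inequality $\mathcal C\le\mathcal C'$.} We may assume that $F$ depends on $g$ only through a bounded time interval. Given $\epsilon'>0$, a partition of unity also lets us assume that $p_\pm(z_0;\cdot)\le(1+\epsilon')\,p_\pm(z;\cdot)$ on the support of $F$, for some $z_0$. Choose independent unit vectors $x_\pm$ whose directions have densities $p_\pm(z_0;\cdot)$, and impose them at $\pm L$, with $L$ an integer.

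Given $g$ and $z\in\cE(g)$, Lemma~\ref{lem:cut} applies for almost every $x_\pm$. Indeed, take $t_0=0$, $\delta=1/4$, and for $\zeta_\pm$ the most contracted directions; the bound on $x_\pm\wedge\zeta_\pm$ follows from the Borel-Cantelli lemma. So every bound state is a limit of eigenvalues $z_L$ with $\cJ_L\to\cJ$. In finite volume, (\ref{aprime}) shows that
\begin{equation}\label{count}
\sum_{\text{simple eigenvalues}}F\le\liminf_{\epsilon\to0}\int\delta_\epsilon\big([\Phi(0)],[\Psi(0)]\big)\,\cJ_L^d\,F\,dz .
\end{equation}
Take expectations and use Fatou's lemma in $L$ and in $\epsilon$. At fixed $z$ we may replace the boundary densities by $p_\pm(z;\cdot)$, at the cost of a factor $(1+\epsilon')^2$. The boundary directions can then be realized as $[\varphi_\pm(\pm L)]$, and (\ref{diag}) gives
\[
\mathcal C(F)\le(1+\epsilon')^2\liminf_{L\to\infty}\int\frac{dz}{Z^2}\int dn\,\varpi^2\,\E\big[\cJ_L^dF(z,g_n,\cJ_L)\big]=(1+\epsilon')^2\,\mathcal C'(F).
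\]
The last step is dominated convergence. Letting $\epsilon'\to0$ completes the proof of Theorem~\ref{thm:mecke}. \qed

\section{Distribution of $b_z$ and DOS}\label{sec:b}

We return to the pulse, which is the restriction of the noise to $[-L,L]$, with $x_-=e_1$ and $x_+=e_2$. We first bound the mean number of its scattering data from above. We then show that the bound states of the infinite line produce a Poisson process which exhausts this bound.

The set $\{|\re\Theta|=\kappa\}$ has measure zero and will be ignored. Indeed $\kappa$ is real analytic on each component of $\Sigma$. It is not a polynomial, because $0<\kappa\le\eta$ everywhere and $\kappa=O(|z|^2)$ at the origin.

\subsection{The mean number of points}

\begin{proposition}\label{prop:mean}
Almost surely the eigenvalues of the pulse in $\Sigma$ are simple. For $z_j$ in a fixed compact subset of $\Sigma$, the mean number of data with $\ln|b_j|\in[s,s+1]$ is bounded uniformly in $s\in\R$ and $T\ge4$. For every continuous $F\ge0$ of compact support,
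\[
\limsup_{T\to\infty}\E\,\Xi_T(F)\le\nu_\Theta(F).
\]
\end{proposition}

\begin{proof}
All constants are locally uniform in $z$. Put $\ell=L-1$, $y_-=\Phi(-\ell)$ and $y_+=\Psi(\ell)$. Then $e^{-\eta}\le|y_\pm|\le e^\eta$.

The drift and noise matrices in (\ref{zs}) generate the real Lie algebra $sl_2(\K)$. For type (B) this uses that $z^2$ is not real. The algebra is simple, so the ideal generated by the noise matrices is all of it, and it acts transitively on $\K^2\setminus\{0\}$. This is the parabolic H\"ormander condition. It implies that $y_\pm$ have smooth densities on $\K^2$, with bounds depending only on the coefficients and on the constant in the bracket condition \cite{KS}. We can therefore write the law of $y_\pm$ as $p_\pm(n)\,dn\,k_\pm(n,dy)$. Here $k_\pm(n,\cdot)$ is a measure on the line $n$ that depends continuously on $n$. Its mass $k_\pm(n)$ is bounded, and $\int k_\pm p_\pm\,dn=1$.

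By stationarity of $p_\mp$, the directions $[\Phi(0)]$ and $[\Psi(0)]$ have bounded densities. So the mean of $\int\delta_\epsilon\,dz$ over a compact set is bounded. A multiple zero of $a$ would make this integral diverge as $\epsilon\to0$, so by Fatou's lemma there is none.

Next apply (\ref{count}) and Lemma~\ref{lem:diag}, with $b$ extended as $\langle\Psi(0),\Phi(0)\rangle/|\Psi(0)|^2$. We use a cutoff in $\cJ_L$ and remove it by monotone convergence. The result is as in (\ref{diag}), with the additional kernels $k_\pm$ at $\pm\ell$.

To parametrize $n$ we use singular vectors in place of Weyl solutions. For the white noise $g$ from which $g_n$ is built, let $H=\|M(\ell,-\ell;z)\|$. Choose solutions $\varphi_\pm$ that are orthogonal at both ends, with
\[
|\varphi_\pm(\pm\ell)|=H^{-1/2},\qquad|\varphi_\pm(\mp\ell)|=H^{1/2}.
\]
Define $\chi,\psi$ by (\ref{chi}). Each unit interval at the ends contributes at most $e^{2\eta}|\psi(\pm\ell)|^2$ to $|\cN|$. So (\ref{jac}) gives
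\begin{equation}\label{KR}
\E\,\Xi_T(F)\le\int\frac{dz}{Z^2}\;\E\int m(dc)\,R(c)^d\iint k_-([\psi(-\ell)],dy_-)\,k_+([\psi(\ell)],dy_+)\,F(z,be^{-T\Theta(z)}),
\end{equation}
where
\[
R(c)=\frac{|\cN_{[-\ell,\ell]}(\psi)|+e^{2\eta}\big(|\psi(-\ell)|^2+|\psi(\ell)|^2\big)}{|cq|},\qquad
b=\frac{y_-/\psi(-\ell)}{y_+/\psi(\ell)} .
\]
The ratios in the formula for $b$ are ratios of parallel vectors.

From (\ref{norm}) we get $|R-1|\le C(|c|+|c|^{-1})/H$. Integrating (\ref{exact}) with $\varphi=c\varphi_+$ gives $R\le CH|c|$, and with $\varphi=\varphi_-$ it gives $R\le CH/|c|$. Combining these, and using (\ref{chi}) for $|b|$,
\begin{equation}\label{Rb}
R\le C\min\big(1,H|c|,H/|c|\big),\qquad \ln|b|=\frac12\ln\frac{1+H^2|c|^2}{H^2+|c|^2}+O(1).
\end{equation}
Thus $\ln|b|=\ln|c|+O(1)$ for $H^{-1}\le|c|\le H$, and the remaining $c$ have bounded total weight $R^d\,m(dc)$. So the $c$ integral over any unit window of $\ln|b|$ is bounded by a deterministic constant. This proves the second assertion, and it allows us to take the limit in (\ref{KR}) at fixed $z$.

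We have $T^{-1}\ln H\to\kappa$ in probability. If $|\re\Theta|>\kappa$, the $c$ integral vanishes with probability tending to one, by (\ref{Rb}). Suppose that $|\re\Theta|<\kappa$. With probability tending to one, only values $\ln|c|=T\re\Theta+O(1)$ contribute, and for these $(|c|+|c|^{-1})/H\to0$. Then $R\to1$, and $[\chi(\pm\ell)]$ approaches $[\varphi_\mp(\pm\ell)]$. So $\psi(-\ell)$ and $\psi(\ell)/c$ become independent of $c$, up to relative errors $o(1)$. By the invariance of $m$, the $c$ integral equals
\[
k_-(\hat n_-)\,k_+(\hat n_+)\int F(z,b)\,m(db)+o(1),\qquad \hat n_\pm=\iota[\varphi_\mp(\pm\ell)].
\]

It remains to show that $\E\,k_-(\hat n_-)k_+(\hat n_+)\to1$. Take $n_\pm$ with densities $p_\pm$, independent of each other and of $g$. Let $\chi^\pm$ be solutions with $[\chi^\pm(0)]=\iota n_\pm$. By Proposition~\ref{prop:burke} and (\ref{invol}), the directions $\iota[\chi^\pm(\pm\ell)]$ are independent, with densities $p_\pm$. The Wronskian $\chi^\pm\wedge\varphi_\mp$ is constant in $t$. Hence the distance between $[\chi^\pm(\pm\ell)]$ and $[\varphi_\mp(\pm\ell)]$ is at most $|\chi^\pm(\mp\ell)|/(H|\chi^\pm(\pm\ell)|)$, which tends to zero in probability. So the law of $(\hat n_-,\hat n_+)$ tends to $p_-\otimes p_+$, as required.
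\end{proof}

\subsection{The Poisson limit}

We now prove Theorem~\ref{thm:poisson}. By Theorem~\ref{thm:mecke}, almost surely every $z\in\cE(g)$ arises as $g=\mathcal D_{z,c}\,g'$, and $g'$ is determined by (\ref{invol}). Using the Weyl solutions of $g'$, put
\[
\gamma_L(z)=|c|\,\frac{|\varphi_+(L)|}{|\varphi_-(-L)|}.
\]
This does not depend on their normalization. Let $z_L$ be the nearest eigenvalue of the pulse of the same type, if there is one, with ties broken measurably. Let $b_L$ be its norming constant. Call $z$ \emph{$A$-good} if
\[
|\re\Theta(z)|<\kappa(z),\qquad|z_L-z|\le T^{-2},\qquad\big|\ln|b_L|-\ln\gamma_L(z)\big|\le A .
\]
Let $\Xi_{T,A}$ have an atom at $(z_L,b_Le^{-T\Theta(z_L)})$ for each $A$-good $z$. For continuous $F\ge0$ of compact support, let $\mathcal M_k(T,A)$ be the $k$-th factorial moment measure of $\Xi_{T,A}$, evaluated on $F\otimes\dots\otimes F$. We shall show that
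\begin{equation}\label{moments}
\lim_{A\to\infty}\limsup_{T\to\infty}\big|\mathcal M_k(T,A)-\nu_\Theta(F)^k\big|=0 .
\end{equation}

We compute $\mathcal M_k$ from (\ref{mecke}). Let $\varphi_{j,\pm}$ be the Weyl solutions of $g$ at $z_j$, and put $\kappa_j=\kappa(z_j)$. By (D2), the potential on the right of (\ref{mecke}) is the transform $\hat g$ of $g$ by a single polynomial $G$, with kernels $\chi_j=\varphi_{j,-}-c_j\varphi_{j,+}$. Its factors may be applied in any order.

\emph{Step 1: domination.} The product of the factors other than the $j$-th has condition number at most $C\prod_{i\ne j}|z_i-z_j|^{-1}$ at $\lambda=z_j$. So for the potential $\hat g$,
\begin{equation}\label{gam}
\Big|\ln\gamma_L(z_j)-\ln\frac{|c_j|\,|\varphi_{j,+}(L)|}{|\varphi_{j,-}(-L)|}\Big|\le C+C\sum_{i\ne j}\big|\ln|z_i-z_j|\big| .
\end{equation}
Goodness and the support of $F$ therefore confine each $\ln|c_j|$ to an interval centered at
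\begin{equation}\label{center}
T\re\Theta(z_j)+\ln\big(|\varphi_{j,-}(-L)|/|\varphi_{j,+}(L)|\big).
\end{equation}
Its length is at most $C_A\big(1+\sum_{i\neq j}\big|\ln|z_i-z_j|\big|\big)$. The product of these lengths is locally integrable in $(z_1,\dots,z_k)$ and does not depend on $g$ or $T$. So we may work at fixed distinct $z_j$ with $|\re\Theta(z_j)|<\kappa_j$.

\emph{Step 2: the norming constants.} Let each $\ln|c_j|$ range over an interval of fixed length centered at (\ref{center}). We claim that there are $\Gamma_j\in\K^\times$, depending on $g$ and $T$ but not on $c_1,\dots,c_k$, such that
\begin{equation}\label{claim}
T^2|z_{j,L}-z_j|\to0,\qquad\frac{b_{j,L}}{c_j\Gamma_j}\to1,\qquad
\ln\frac{|\Gamma_j|\,|\varphi_{j,-}(-L)|}{|\varphi_{j,+}(L)|}\ \text{ is tight}.
\end{equation}
The two limits hold in probability, uniformly in the $c$'s.

Put $t_j=L\re\Theta(z_j)/\kappa_j$ and choose $\delta$ with $|t_j|\le(1-2\delta)L$ for all $j$. Then $\ln|c_j|=2\kappa_jt_j+o(L)$. The Wronskians of $\chi_j$ with $\varphi_{j,\pm}$ bound $|\chi_j|$ from below, so (\ref{weyl}) gives $\ln|\chi_j(t)|=\kappa_jt_j+\kappa_j|t-t_j|+o(L)$ on $[-L,L]$. For the eigenfunction $\psi_j=G(z_j)\varphi_{j,-}$ of $\hat g$, the length $|\psi_j|$ is comparable to $|c_j|/|\chi_j|$, and $|\cN(\psi_j)|$ is comparable to $|c_j|$. The part of $\cN$ coming from $|t|>L$ is at most $(1+|c_j|^2)e^{-2\kappa_jL+o(L)}$, which is negligible. Thus $e^{-\kappa_jt_j}\psi_j$ satisfies hypothesis (i) of Lemma~\ref{lem:cut}.

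Let $g^\mp$ be the transform of $g$ with kernels $\varphi_{1,\pm},\dots,\varphi_{k,\pm}$, and let $G^\mp$ be its matrix. These do not depend on the $c$'s. By $k$ applications of (\ref{inv}), each of $g^\mp$ is white noise. The function $\psi_j^\mp=G^\mp(z_j)\varphi_{j,\mp}$ is the Weyl solution of $g^\mp$ that decays at $\mp\infty$. Let $\zeta_\mp$ be a unit vector along the other Weyl solution of $g^\mp$, at $z_j$ and at time $\mp L$. The directions of $\psi_j^\mp(\mp L)$ and $\zeta_\mp$ are independent and have fixed bounded densities. Hence their distance, and also $|x_\mp\wedge\zeta_\mp|$, are bounded away from zero in probability.

On $[-L,-(1-\delta)L]$ every $[\chi_i]$ is exponentially close to $[\varphi_{i,+}]$. So $G-G^-$ is exponentially small in $L$ there. This has two consequences.

First, $|\psi_j^-(-L)|=e^{o(L)}|\varphi_{j,-}(-L)|$, so $\psi_j(-L)$ equals $\psi_j^-(-L)$ up to an exponentially small relative error.

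Second, the transfer matrices of $\hat g$ and $g^-$ from $-L$ to $-(1-\delta')L$ differ by $o(1)$ at $z_j$, if $\delta'\in(0,\delta)$ is small enough. On a small circle around $z_j$ this follows from the formula $G(t;\lambda)M(t,s;\lambda)G(s;\lambda)^{-1}$ and the bound $\|M\|\le e^{C\delta'L}$. At the center it follows from the maximum principle. The transfer matrix of $g^-$ over this interval sends $\zeta_-$ to zero in probability. So hypothesis (ii) holds with $\delta'$ in place of $\delta$.

The right end is treated in the same way, with $\psi_j(L)$ close to $c_j\psi_j^+(L)$. We apply Lemma~\ref{lem:cut} along almost surely convergent subsequences, with an arbitrary choice of the $c$'s for each $L$. This proves the two limits in (\ref{claim}), with
\[
\Gamma_j=\frac{e_1\wedge\zeta_-}{\psi_j^-(-L)\wedge\zeta_-}\cdot\frac{\psi_j^+(L)\wedge\zeta_+}{e_2\wedge\zeta_+}.
\]
The ratio $|\psi_j^\pm(\pm L)|/|\varphi_{j,\pm}(\pm L)|$ is comparable to the distance between the two Weyl directions of $g$ at $\pm L$. The law of this distance does not depend on $L$, and tightness follows.

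\emph{Step 3: conclusion.} Substitute $b_j=c_j\Gamma_je^{-T\Theta(z_j)}$, which preserves Haar measure. By (\ref{claim}), with probability tending to one the $c$ integral is at most
\[
\prod_j\int F(z_j,b)\,m(db)+o(1).
\]
With Step 1 this gives $\limsup_T\mathcal M_k\le\nu_\Theta(F)^k$ for every $A$. By (\ref{gam}), goodness imposes no restriction when the tight quantities in (\ref{claim}) are at most $A-C(z_1,\dots,z_k)$ in modulus. On that event the bound is attained up to $o(1)$. Fatou's lemma, followed by $A\to\infty$, proves (\ref{moments}).

Take a countable dense family of test functions $0\le F\le1$. Choose $A_T\to\infty$ so slowly that $\mathcal M_k(T,A_T)\to\nu_\Theta(F)^k$ for all $k$ and all $F$ in the family. By the Bonferroni inequalities, the mean of $\prod(1-F)$ over the atoms of $\widetilde\Xi_T=\Xi_{T,A_T}$ tends to $e^{-\nu_\Theta(F)}$. So $\widetilde\Xi_T$ converges to the Poisson process of intensity $\nu_\Theta$.

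This limit has no multiple points. Hence, with probability tending to one, $\widetilde\Xi_T$ has none in the support of $F$. Its atoms are atoms of $\Xi_T$, so on that event $\widetilde\Xi_T(F)\le\Xi_T(F)$. The variables $\widetilde\Xi_T(F)$ have bounded second moments, and their means tend to $\nu_\Theta(F)$. Proposition~\ref{prop:mean} now forces $\E|\Xi_T(F)-\widetilde\Xi_T(F)|\to0$. This proves Theorem~\ref{thm:poisson}. \qed

\subsection{The uniform law and the DOS}

Since $\big|\ln|b_j|\big|\le\eta_jT$, we may assume in (\ref{macro}) that $F$ has compact support. Choose a continuous $w\ge0$ of compact support and integral one, and insert
\[
\frac1T=\int ds\;w(\ln|b_j|-sT)
\]
on the left of (\ref{macro}). By uniform continuity we may replace the argument $T^{-1}\ln|b_j|$ by $s$. For each $s$, Theorem~\ref{thm:poisson} with the constant polynomial $\Theta=s$ gives the limit
\[
\int\frac{dz}{Z^2}\,\mathbf 1\{|s|<\kappa\}\int d\omega\,F(z,s,\omega).
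\]
Proposition~\ref{prop:mean} justifies dominated convergence in $s$, and (\ref{macro}) follows. Taking $F$ to depend on $z$ alone gives $\rho=4\pi\kappa/Z^2$ if $\K=\C$ and $\rho=4\kappa/Z^2$ if $\K=\R$. This completes the proof of Theorem~\ref{thm:dos}. \qed

\section{Discussion}

The DOS is the product of two factors. One is the phase-space volume available to a soliton per unit time, which is $4\pi\kappa$ for complex noise. The other is the occupation $Z^{-2}$. For $\eta\gg D$ the occupation is proportional to the Boltzmann weight $e^{-4\eta/D}$ of a soliton of energy $4\eta$. For $\eta\ll D$ it approaches $(2\pi\eta)^{-2}$, whatever the power of the signal.

The insertion formula also gives averages over eigenfunctions. One example is the response to amplifier noise, which in \cite{KM2} was evaluated numerically. A circular white perturbation of strength $\varepsilon$ shifts an eigenvalue, to first order, with mean square
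\[
\langle|\delta z|^2\rangle=\frac{\varepsilon}{|\cN(\psi)|^2}\int\big(|\psi_1|^4+|\psi_2|^4\big)\,dt .
\]
For a complex white-noise signal the denominator cancels the factor $\cJ^2$ in (\ref{Cprime}). Since $\int dn\,(1+v_3^2)/2=2\pi/3$, we obtain for every Borel $F\ge0$
\begin{equation}\label{GH}
\E\sum_{z\in\cE(g)}F(z)\,\frac{|\psi_1(0)|^4+|\psi_2(0)|^4}{|\cN(\psi)|^2}=\int F(z)\,\rho(z)\,\frac{2\eta^2}{3\kappa(z)}\,dz .
\end{equation}
The left side is the sum of the mean square shifts per unit time, divided by $\varepsilon$. Per soliton the mean square shift is thus $2\varepsilon\eta^2/3\kappa$. An isolated soliton has the Gordon-Haus value $2\varepsilon\eta/3$ \cite{GH}, so the surrounding gas enhances it by the factor $\eta/\kappa$.

Several questions remain outside the scope of these results. We have not treated eigenvalues that approach the real axis as $T$ grows, breathers that approach the imaginary axis, or inputs of finite bandwidth. Theorem~\ref{thm:mecke} concerns the bound states defined by (\ref{bound}), and we have not shown that every square-integrable solution on the line is of this kind. Finally, a capacity bound would require the joint response of all the $z_j$ and $b_j$ to amplifier noise, of which (\ref{GH}) gives one moment.

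\appendix
\section{Persistence of a Bound State}\label{app}

We prove Lemma~\ref{lem:cut}. Any solution $\varphi$ at $z$ can be written as
\[
\varphi=\upsilon\,\psi+(\psi\wedge\varphi)\,\frac{\psi^\perp}{|\psi|^2},\qquad \upsilon=\frac{\langle\psi,\varphi\rangle}{|\psi|^2}.
\]
By (\ref{wr}), $\psi\wedge\varphi$ is constant and $|\partial_t\upsilon|\le2\eta|\psi\wedge\varphi|/|\psi|^2$. With hypothesis (i) this gives
\begin{equation}\label{Mbound}
\|M(t,s;\lambda)\|\le e^{\kappa|t-s|+o(L)}
\end{equation}
at $\lambda=z$, for $s,t\in[-L,L]$ on the same side of $t_0$. Put $\epsilon=e^{-\kappa\delta L}$. By Duhamel's formula and Gronwall's inequality, (\ref{Mbound}) remains true on the disc $|\lambda-z|\le\epsilon^{1/10}$.

The vectors $\psi(-L)$ and $\zeta_-$ are independent, because over $[-L,-(1-\delta)L]$ the first grows and the second does not. Decompose
\[
x_-=\alpha_-\big(\psi(-L)+\alpha'\zeta_-\big),\qquad \alpha'=\frac{\psi(-L)\wedge x_-}{x_-\wedge\zeta_-}.
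\]
Both $|\alpha'|$ and $1/|\alpha_-|$ are at most $e^{-\kappa(t_0+L)+o(L)}$. Let $\hat\Phi(t;\lambda)=M(t,-L;\lambda)x_-/\alpha_-$. From (\ref{Mbound}), hypothesis (ii) and $t_0+L\ge2\delta L$, we obtain on $[-L,t_0]$
\begin{equation}\label{Phib}
|\hat\Phi(t;z)-\psi(t)|\le\epsilon\,e^{o(L)},\qquad|\hat\Phi(t;\lambda)|\le e^{o(L)}\ \text{ on the disc}.
\end{equation}
The same bounds hold on $[t_0,L]$ for $\hat\Psi(t;\lambda)=M(t,L;\lambda)x_+/\alpha_+$.

Let $\hat a(\lambda)=\hat\Phi\wedge\hat\Psi$, evaluated at $t_0$. Then (\ref{Phib}), (\ref{wr2}) and Cauchy's estimates give
\[
|\hat a(z)|\le\epsilon\,e^{o(L)},\qquad
\big|\hat a'(z)+i\cN_{[-L,L]}(\psi)\big|\le\epsilon^{9/10}e^{o(L)},\qquad
|\hat a''|\le\epsilon^{-1/5}e^{o(L)},
\]
the last on the disc of half the radius. On the circle $|\lambda-z|=\epsilon^{3/4}$ the linear term of $\hat a$ dominates the others. By Rouch\'e's theorem $\hat a$ has exactly one zero $z_L$ inside this circle. For type (S) the zeros are symmetric under $\lambda\mapsto-\lambda^*$, so $z_L$ is imaginary.

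By (\ref{Phib}) and Cauchy's estimate, $\hat\Phi(\cdot\,;z_L)$ and $\hat\Psi(\cdot\,;z_L)$ differ from $\psi$ by at most $\epsilon^{13/20}e^{o(L)}$ on their respective intervals. They are proportional: $\hat\Phi=(b_L\alpha_+/\alpha_-)\hat\Psi$. Comparing them at $t_0$, where $|\psi(t_0)|=e^{o(L)}$, shows that the factor differs from one by at most $\epsilon^{13/20}e^{o(L)}$. Since $13/20>1/2$, all the assertions of the lemma follow. \qed

\end{document}
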